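# On the Shortest Geodesics of the Stiefel Manifold: Finiteness below distance π and an explicit construction of cut points of every algebraic shape

Claude

*Autonomous unpublished manuscript*

## Abstract

A cut point may be reached by one shortest geodesic, by several, or by a continuum. This work asks which shapes the set of shortest geodesics between two points can take on the Stiefel manifold $St(n,p)$, $1\le p<n$, under the canonical metric. Although the endpoint equation is transcendental, we show that the starting velocities of these geodesics always form a compact real algebraic set. Conversely, every non-empty compact real algebraic set occurs, up to polynomial isomorphism, once $p$ and $n-p$ are large enough depending on the set. In particular, every closed smooth manifold occurs up to diffeomorphism. The construction is explicit, and for any $\varepsilon>0$ it can be carried out at a distance below $\pi+\varepsilon$. The constant $\pi$ is optimal: a geodesic shorter than $\pi$ carries at most one conjugate point, counted with multiplicity, and points closer than $\pi$ are joined by only finitely many shortest geodesics.

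**Keywords:** Stiefel manifold, Canonical metric, Cut points, Jacobi fields, Real algebraic sets, Universality

## 1 Introduction

The Stiefel manifold $St(n,p)$ consists of the real $n\times p$ matrices with orthonormal columns. Under the canonical metric, its geodesics are given by a matrix exponential [EAS]. Interpolation and averaging require the inverse operation of joining two points by a shortest geodesic. This can be done iteratively [Z], but for $2\le p\le n-2$ there is no closed formula [WL]. The solution is unique within the injectivity radius, which is studied in [R, AM, SZ, SMAZ].

Stoye and Zimmermann [SZ] exhibit a cut point on $St(4,2)$ at distance $t_1\approx0.9133\pi$. The underlying conjugate point was found independently by Absil and Mataigne [AM]. In the experiments of [SZ] on $St(n,2)$, different geodesics with common endpoints are collected by scanning over a rotation $\Phi\in SO(2)$. We ask what such a scan can return in general. *Which sets arise as the set of all shortest geodesics between two points of a Stiefel manifold, and at what distance do they appear?*

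On a compact symmetric space, each component of such a set is an orbit of a group of isometries, by the variational completeness of Bott and Samelson [BS]. If the metric may be tailored to the purpose, wild cut loci and prescribed degeneracies can be produced, see Gluck and Singer [GS] and the construction of A. Bellaïche as completed by Neel and Sacchelli [NS]. For the Stiefel manifold, particular families of shortest geodesics are known [MAM], but we are not aware of a general description. We prove the following.

- The starting velocities of the shortest geodesics between two points form a compact real algebraic set (Theorem 6).
- This set is finite if the distance is less than $\pi$ (Theorem 9).
- Every non-empty compact real algebraic set occurs, up to polynomial isomorphism, at a distance less than $\pi+\varepsilon$, provided that $p$ and $n-p$ are large enough depending on the set (Theorem 13).

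The first and third statements characterize the possible sets over all dimensions. The third is a universality theorem in the spirit of Mnëv [Mn] and Vakil [V]. The metric stays the canonical one, and only the dimensions and the endpoint are chosen.

**Organization.** Section 2 turns the endpoint problem into a minimization over orthogonal matrices and revisits the example of [SZ]. Section 3 proves algebraicity. Section 4 treats distances below $\pi$. Section 5 contains the construction and determines the Jacobi fields that vanish at both ends. Section 6 summarizes the findings.

**Notation.** Throughout, $1\le p<n$ and $q=n-p$.

| Symbol | Meaning |
|---|---|
| $\mathrm{skew}(n)$ | real skew-symmetric $n\times n$ matrices |
| $\langle X,Y\rangle$, $\Vert X\Vert$ | $\frac12\mathrm{tr}(X^TY)$ and its norm |
| $e^X$, $\log R$ | matrix exponential, principal matrix logarithm |
| $\theta_1\ge\theta_2\ge\dots\ge0$ | angles of $X\in\mathrm{skew}(n)$, one per eigenvalue pair $\pm i\theta_j$, padded with zeros |
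| $U^\perp$ | a completion of $U\in St(n,p)$ with $[U\ U^\perp]\in O(n)$ |
| $\hat\Phi$ | $UU^T+U^\perp\Phi(U^\perp)^T$ for $\Phi\in O(q)$ |
| $k(x)$ | $\frac x2\cot\frac x2$, with $k(0)=1$ |

## 2 Background theory

### 2.1 The Stiefel manifold

Fix $U\in St(n,p)$ and split $\mathrm{skew}(n)$ orthogonally into
$$\mathfrak m=\{X\mid (U^\perp)^TXU^\perp=0\},\qquad \mathfrak h=\{Z\mid ZU=0\}.$$
The map $X\mapsto XU$ identifies $\mathfrak m$ isometrically with $T_USt(n,p)$ under the canonical metric. The geodesics starting at $U$ are $t\mapsto e^{tX}U$ with $X\in\mathfrak m$, see [EAS]. Our object of study is
$$\mathrm{Min}(U,\tilde U)=\{X\in\mathfrak m\mid e^XU=\tilde U,\ \|X\|=\mathrm{dist}(U,\tilde U)\}.$$
This set is compact and non-empty. If it has more than one element, then $\tilde U$ is a cut point of $U$.

For $R\in SO(n)$, let $f(R)$ be the sum of the squares of its rotation angles, taken in $[0,\pi]$. This is the least value of $\|X\|^2$ among the skew-symmetric logarithms of $R$. If $-1$ is not an eigenvalue of $R$, then only $\log R$ attains this value, and $f$ is analytic near $R$. This applies in particular when $f(R)<\pi^2$.

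Choose $Q\in O(n)$ with $QU=\tilde U$. The rotations taking $U$ to $\tilde U$ are the matrices $Q\hat\Phi$ with $\det\Phi=\det Q$. On this component of $O(q)$, define
$$F(\Phi)=f(Q\hat\Phi).$$
The following standard reduction underlies the algorithms in [R, Z].

**Lemma 1.** *We have $\mathrm{dist}(U,\tilde U)^2=\min F$. If $-1$ is not an eigenvalue of $Q\hat\Phi$ for any minimizer $\Phi$, then $\Phi\mapsto\log(Q\hat\Phi)$ maps the minimizers of $F$ bijectively onto $\mathrm{Min}(U,\tilde U)$.*

*Proof.* For any $X\in\mathrm{skew}(n)$, the length of $e^{tX}U$, $0\le t\le1$, is the norm of the $\mathfrak m$-component of $X$. So $e^XU=\tilde U$ implies $\|X\|\ge\mathrm{dist}(U,\tilde U)$, with equality exactly for $X\in\mathrm{Min}(U,\tilde U)$. Both claims follow. ∎

### 2.2 Jacobi fields

Let $X\in\mathrm{skew}(n)$ with $\theta_1<\pi$, and write $\mathrm{ad}=[X,\cdot\,]$. By the formula for the derivative of the matrix exponential, the curve $\log(e^Xe^{tY})$ has initial velocity $TY$, where
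$$T=\frac{\mathrm{ad}}{1-e^{-\mathrm{ad}}}=\frac{\mathrm{ad}}2\coth\frac{\mathrm{ad}}2+\frac{\mathrm{ad}}2 .$$
The adjoint of $T$ fixes $X$. Therefore
$$\tfrac{d}{dt}\big|_{t=0}f(e^Xe^{tY})=2\langle X,Y\rangle. \tag{1}$$
For $X\in\mathfrak m$ with $\theta_1<\pi$, we define the quadratic form
$$H_X(Z)=\Big\langle Z,\frac{\mathrm{ad}}2\coth\frac{\mathrm{ad}}2\,Z\Big\rangle,\qquad Z\in\mathfrak h .$$
The next lemma is an instance of the theory of Riemannian submersions, cf. [O].

**Lemma 2.** *Suppose that $-1$ is not an eigenvalue of $Q\hat\Phi$, and let $X=\log(Q\hat\Phi)$. Then $\Phi$ is a critical point of $F$ if and only if $X\in\mathfrak m$. In this case the Hessian of $F$ is $2H_X$. Its nullity is the multiplicity of $e^XU$ as a conjugate point along $e^{tX}U$.*

*Proof.* Varying $\Phi$ amounts to multiplying $Q\hat\Phi$ from the right by $e^{tZ}$ with $Z\in\mathfrak h$. So (1) gives the first claim, and a second differentiation gives $2\langle TZ,Z\rangle=2H_X(Z)$.

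The Jacobi fields vanishing at both ends correspond to the kernel of the derivative of $X\mapsto e^XU$ on $\mathfrak m$. This kernel is $\mathfrak m\cap T\mathfrak h$. For $Z,Z'\in\mathfrak h$ we have $\langle[X,Z],Z'\rangle=\langle X,[Z,Z']\rangle=0$. Hence $TZ\in\mathfrak m$ if and only if $Z$ lies in the kernel of $H_X$. ∎

### 2.3 An integral formula

For $s>0$ and $z=e^{-s}$, put
$$W(s)=(U^\perp)^T(I-zQ)(I+zQ)^{-1}U^\perp .$$
This Carathéodory function is a familiar tool for finite-rank perturbations of unitary matrices, cf. [Si].

**Lemma 3.** *There is a constant $c_Q$ such that*
$$F(\Phi)=c_Q-2\int_0^\infty\log\det\Big(\tfrac12(I+\Phi)+\tfrac12W(s)(I-\Phi)\Big)\,ds .$$

*Proof.* For $|\theta|\le\pi$,
$$\int_0^\infty\log|1+e^{-s}e^{i\theta}|\,ds=\sum_{l\ge1}\frac{(-1)^{l+1}\cos l\theta}{l^2}=\frac{\pi^2}{12}-\frac{\theta^2}4 .$$
Summing over the eigenvalues of $R\in SO(n)$ gives $f(R)=\frac{n\pi^2}6-2\int_0^\infty\log\det(I+zR)\,ds$. Next, $I+zQ\hat\Phi=I+zQ+zQU^\perp(\Phi-I)(U^\perp)^T$. Sylvester's determinant identity yields
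$$\det(I+zQ\hat\Phi)=\det(I+zQ)\,\det\Big(\tfrac12(I+\Phi)+\tfrac12W(s)(I-\Phi)\Big), \tag{2}$$
and the claim follows. ∎

A plane rotation by $\theta\in[0,\pi]$, compressed to a line in its plane, contributes the function
$$w_\theta(s)=\mathrm{Re}\,\frac{1-ze^{i\theta}}{1+ze^{i\theta}}=\frac{\sinh s}{\cosh s+\cos\theta}.$$
These functions are positive, strictly increasing in $\theta$, and equal to $1+O(e^{-s})$ as $s\to\infty$. They are linearly independent, because the $w_\theta/\sinh s$ have distinct poles in the variable $\cosh s$.

**Remark.** For a suitable $U^\perp$, the unit speed geodesic of [SZ] on $St(4,2)$ is $\gamma(t)=U\cos\theta+U^\perp\sin\theta$ with $\theta=t/\sqrt2$. Let $0<\theta<\pi$, and let $Q$ be the corresponding rotation by $\theta$ in two planes. Then $W=w_\theta I_2$. If $\Phi$ is the rotation by $\alpha$ and $x=\sin^2\frac\alpha2$, we get
$$F=2\theta^2-2\int_0^\infty\log\big(1+x(w_\theta^2-1)\big)\,ds .$$
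This function of $x$ has positive second derivative, and its slope tends to $+\infty$ as $x\to1$. From $1-w_\theta^2=w_\theta'+\cos\theta/(\cosh s+\cos\theta)$, its slope at $x=0$ is $2(1+\theta\cot\theta)$, which changes sign at $t=t_1$.

Thus $\gamma$ is the unique shortest geodesic for $t\le t_1$. For $t_1<t<\sqrt2\pi$, there are exactly two shortest geodesics to $\gamma(t)$, both shorter than $t$, and $\gamma(t)$ is conjugate along neither. Such a bifurcation is known from Berger spheres [Sa]. This confirms the cut point of [SZ]. It also shows that non-conjugate cut points occur at distances below $\pi$, contrary to [SZ, Remark 2]. We do not use that remark.

## 3 On the algebraic nature of the set of shortest geodesics

A *real algebraic set* is the common zero set of finitely many real polynomials on a finite-dimensional real vector space. Two such sets are *polynomially isomorphic* if there are polynomial maps between them that are inverse to each other.

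The equation $e^XU=\tilde U$ becomes polynomial once the spectrum of $X$ is fixed. To show that the spectrum cannot move, we use a transcendence theorem.

**Theorem 4** (Ax, cf. [A, Thm. 3]). *Let $\ell\ge1$, and let $y_1,\dots,y_\ell\in\mathbb C[[t]]$ have zero constant term and be linearly independent over $\mathbb Q$. Then $\mathbb C(y_1,\dots,y_\ell,e^{y_1},\dots,e^{y_\ell})$ has transcendence degree at least $\ell+1$ over $\mathbb C$.*

**Lemma 5.** *Let $X(t)$ be a real analytic curve in $\mathfrak m$ with $e^{X(t)}U=\tilde U$ for all $t$. Then the eigenvalues of $X(t)$ are constant.*

*Proof.* The claim is local, so we work with germs at $t=0$. By Rellich's theorem, an analytic one-parameter family of Hermitian matrices has analytic eigenvalues and an analytic eigenbasis [Ka, Ch. II, §6]. Thus $X=S\,\mathrm{diag}(\lambda_j)S^{-1}$ with $S$ and $\lambda_j$ analytic.

Let $y_1,\dots,y_\ell$ be a $\mathbb Z$-basis of the group generated by the germs $\lambda_j-\lambda_j(0)$. Then
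$$\lambda_j=\lambda_j(0)+\sum_a r_{ja}y_a$$
with an integer matrix $r$ of rank $\ell$. Assume that $\ell\ge1$.

Let $\mathbb K$ be the field of germs generated over $\mathbb C$ by the entries of $S$, the $y_a$ and the $z_a=e^{y_a}$. It contains $\rho_j=e^{\lambda_j}$ and the entries of $X$ and $R=e^X$. Let $D$ be any $\mathbb C$-linear derivation of $\mathbb K$, applied entrywise to matrices.

From $R^TR=I$ and $RU=\tilde U$, the matrix $\Omega=R^{-1}DR$ is skew-symmetric and satisfies $\Omega U=0$. Since $X\in\mathfrak m$, this gives $\mathrm{tr}(X\Omega)=0$. On the other hand,
$$DR=[(DS)S^{-1},R]+S\,\mathrm{diag}(D\rho_j)S^{-1}.$$
The commutator contributes nothing to $\mathrm{tr}(X\Omega)$, because $X$ commutes with $R$. Hence
$$\sum_j\lambda_j\frac{D\rho_j}{\rho_j}=0\qquad\text{for every }D. \tag{3}$$
Take two derivations $D,D'$. Apply $D$ to (3) for $D'$, apply $D'$ to (3) for $D$, and subtract. The terms with an undifferentiated $\lambda_j$ cancel by (3) for $[D,D']$. What remains is
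$$\sum_{a,b}(r^Tr)_{ab}\Big(Dy_a\frac{D'z_b}{z_b}-D'y_a\frac{Dz_b}{z_b}\Big)=0 .$$
The matrix $r^Tr$ is invertible. So the vectors $(Dy_a,\,Dz_a/z_a)_a$ form a subspace of $\mathbb K^{2\ell}$ that is isotropic for a non-degenerate alternating form. Its dimension is at most $\ell$.

By Theorem 4, some $\ell+1$ of the elements $y_a,z_a$ are algebraically independent. In characteristic zero, a derivation can be prescribed freely on such elements. The dimension is therefore at least $\ell+1$, a contradiction. ∎

**Theorem 6.** *For all $U,\tilde U\in St(n,p)$ and $L\ge0$, the set*
$$\Sigma=\{X\in\mathfrak m\mid e^XU=\tilde U,\ \|X\|=L\}$$
*is a compact real algebraic set, and its elements have only finitely many spectra. In particular, this holds for $\mathrm{Min}(U,\tilde U)$.*

*Proof.* The set $\Sigma$ is compact and real analytic. Such a set is a finite union of connected analytic submanifolds [BM, §2]. By Lemma 5, the characteristic polynomial $\chi_X$ is constant on each of them.

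For each of the finitely many polynomials $\chi$ that occur, choose a real polynomial $P_\chi$ that agrees with the exponential at the roots of $\chi$. Skew-symmetric matrices are diagonalizable, so $e^X=P_\chi(X)$ whenever $\chi_X=\chi$. Also, $\chi_X$ determines $\|X\|$. Thus $\Sigma$ is the finite union of the algebraic sets $\{X\in\mathfrak m\mid\chi_X=\chi,\ P_\chi(X)U=\tilde U\}$. ∎

## 4 On conjugate points and cut points at distance less than π

We first bound the number of conjugate points on a short geodesic. The expansion
$$k(x)=1-\sum_{l\ge1}\frac{2x^2}{4\pi^2l^2-x^2} \tag{4}$$
shows that all non-constant Taylor coefficients of $k$ are non-positive. Hence $k$ is even and concave on $(-2\pi,2\pi)$ and strictly decreasing on $[0,2\pi)$, with $k(\pi)=0$. Put
$$K(a,y)=\tfrac12\big(k(a+y)+k(a-y)\big).$$

**Lemma 7.** *If $a,b,c\ge0$ and $a^2+b^2+c^2\le\pi^2$, then $K(a,b)+K(a,c)\ge0$.*

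*Proof.* By the signs of the Taylor coefficients, $K(a,y)$ is concave and decreasing in $y^2$ as long as $a+|y|<2\pi$. With $\rho=\sqrt{\pi^2-a^2}$, this gives
$$K(a,b)+K(a,c)\ge K(a,0)+K\big(a,\sqrt{b^2+c^2}\big)\ge k(a)+K(a,\rho).$$
Let $N_l=4l^2-1$ and $\gamma_l=2+2/N_l$. Since $\sum2/N_l=1$, equation (4) can be rewritten as
$$k\big(\pi\sqrt{1+u}\big)=-\sum_l\frac{\gamma_lu}{N_l-u}.$$
From $k(\pi+h)=-\frac\pi4h-\frac14h^2+O(h^3)$, the left side is $-\frac{\pi^2}8u-\frac{\pi^2}{32}u^2+O(u^3)$. Thus $\sum\gamma_l/N_l=\pi^2/8$ and $\sum\gamma_l/N_l^2=\pi^2/32$.

Write $a^2=\pi^2(1-v)$ with $v\in[0,1]$. Then $(a\pm\rho)^2=\pi^2(1\pm\sigma)$, where $\sigma^2=4v(1-v)$. Using $N_l\ge3$, we obtain
$$\begin{aligned}k(a)+K(a,\rho)&=\sum_l\gamma_l\Big(\frac v{N_l+v}-\frac{\sigma^2}{N_l^2-\sigma^2}\Big)\\&\ge\frac{\pi^2}8\,\frac{3v}{3+v}-\frac{\pi^2}{32}\,\frac{9\sigma^2}{9-\sigma^2}=\frac{3\pi^2v^2(2+7v)}{8(3+v)(9-\sigma^2)}\ge0 .\qquad∎\end{aligned}$$

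**Theorem 8.** *Let $X\in\mathfrak m$ with $\|X\|<\pi$. Then $H_X$ has at most one non-positive eigenvalue, counted with multiplicity. The geodesic $e^{tX}U$, $0<t\le1$, contains at most one point conjugate to $U$, and such a point has multiplicity one.*

*Proof.* We may assume $a:=\theta_1>0$. Choose an orthonormal basis of $\mathbb C^n$ with $Xv_\mu=i\lambda_\mu v_\mu$. Write an element of the complexification $\mathfrak h_{\mathbb C}$ as $Z=\sum z_{\mu\nu}v_\mu v_\nu^T$, with $z_{\mu\nu}=-z_{\nu\mu}$. The Hermitian extension of $H_X$ is
$$H_X(Z)=\sum_{\mu<\nu}k(\lambda_\mu+\lambda_\nu)\,|z_{\mu\nu}|^2. \tag{5}$$

*Step 1: changing the weights.* The columns of $Z$ lie in the complex span of $U^\perp$, so $Z^*XZ=0$. For any real function $g$ and $G=\sum g(\lambda_\nu)v_\nu v_\nu^*$, it follows that
$$0=-i\,\mathrm{tr}(Z^*XZG^T)=\sum_{\mu,\nu}\lambda_\mu g(\lambda_\nu)|z_{\mu\nu}|^2 .$$
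We may therefore replace the weights in (5) by
$$\tilde k(\lambda,\lambda')=k(\lambda+\lambda')+\lambda g(\lambda')+\lambda'g(\lambda).$$

Let $\kappa=\max\{0,-K(a,\theta_2)\}$. Lemma 7, applied to $(a,\theta_2,\theta_j)$ and to $(a,\theta_j,\theta_j)$, gives
$$K(a,\theta_j)\ge\kappa\qquad\text{for }j\ge3. \tag{6}$$
If $\kappa>0$, then $\theta_2>0$ and we set $\beta=\kappa/(a\theta_2)$. Otherwise we set $\beta=0$. We choose $g(0)=0$ and
$$g(\lambda)=\mathrm{sgn}(\lambda)\frac{k(a-|\lambda|)}a-\frac\lambda{2a^2}+\beta|\lambda|\qquad(\lambda\ne0).$$

*Step 2: at most one new weight is negative.* If $\lambda'=0$, the weight is $k(\lambda)>0$. Now let $\lambda,\lambda'$ have moduli $x,y$ with $a\ge x\ge y>0$. Since $k$ is concave and positive on $[0,a]$,
$$k(a-x)\ge\frac xa,\qquad k(a-y)\ge\frac ya,\qquad k(x+y)\ge\frac xa\,k(a+y).$$
For opposite signs, we also use $k(x-y)\ge k(a-y)$ and $k\le1$ to find
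$$\tilde k=k(x-y)-\frac xak(a-y)-\frac ya\Big(k(a-x)-\frac xa\Big)\ge\Big(1-\frac xa\Big)\Big(k(x-y)-\frac ya\Big)\ge0 .$$
For a common sign $\pm$, we have $x=\theta_i$ and $y=\theta_j$ with $i<j$, and
$$\tilde k=k(x+y)+\frac xak(a-y)+\frac ya\Big(k(a-x)-\frac xa\Big)\pm2\beta xy\ge\frac{2x}a\big(K(a,y)\pm\beta ay\big).$$
For $j\ge3$, this is non-negative by (6), because $\beta ay\le\kappa$. For $j=2$ and the sign $+$, it is non-negative by the definition of $\kappa$. Only the pair $(-\theta_1,-\theta_2)$ remains.

Hence $H_X\ge0$ on a subspace of $\mathfrak h_{\mathbb C}$ of complex codimension at most one. So $H_X$ has at most one negative eigenvalue.

*Step 3: zero eigenvalues.* By (5) and the strict monotonicity of $k$, if $Z\ne0$ and $H_X(Z)\le0$, then $H_{tX}(Z)<0$ for $1<t<\pi/\|X\|$. A plane on which $H_X\le0$ would thus contradict Step 2 for $tX$. This proves the first claim, and Lemma 2 shows that conjugate points are simple.

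Finally, suppose that $t<t'\le1$ are both conjugate times. Then $H_{t'X}$ has a zero eigenvalue and, by the same monotonicity, a negative one. This has just been excluded. ∎

Theorem 8 leaves room only for points and circles of shortest geodesics. We exclude circles by a deformation argument modelled on Klingenberg's long homotopy lemma, cf. [Kl].

**Theorem 9.** *If $\mathrm{dist}(U,\tilde U)<\pi$, then $\mathrm{Min}(U,\tilde U)$ is finite. For $n-p\ge2$, there are points at distance exactly $\pi$ for which it is infinite.*

*Proof.* Let $L=\mathrm{dist}(U,\tilde U)<\pi$, and take $Q=e^X$ for some $X\in\mathrm{Min}(U,\tilde U)$. By Lemma 1, we must show that $\mathcal C=\{\Phi\in SO(q)\mid F(\Phi)=L^2\}$ is finite.

At each point of $\mathcal C$, the Hessian of $F$ has nullity at most one. By the implicit function theorem, the nearby critical points lie on an analytic arc. On this arc, $F-L^2$ either vanishes identically or has isolated zeros. So $\mathcal C$ is a finite disjoint union of points and embedded circles. Suppose that it contains a circle $C$.

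*Step 1: moving the endpoint to $U$.* Let $\Pi=UU^T$, and let $Q(t)$ solve
$$\dot Q=\Pi-Q\Pi Q,\qquad Q(0)=Q .$$
The solution stays in $SO(n)$, because $Q^T\dot Q=Q^T\Pi-\Pi Q$ is skew-symmetric. Since $\hat\Phi\Pi=\Pi\hat\Phi=\Pi$, each curve $R(t)=Q(t)\hat\Phi$ solves the same equation. As long as $f(R)<\pi^2$, equation (1) gives
$$\tfrac d{dt}f(R)=\mathrm{tr}\big(\Pi\,(\log R)(R-R^T)\big)\le0 .$$
Indeed, $(\log R)(R-R^T)$ is symmetric with eigenvalues $-2\theta\sin\theta\le0$. Thus $F_t(\Phi):=f(Q(t)\hat\Phi)$ satisfies $F_t\le L^2$ on $\mathcal C$ for all $t\ge0$.

The matrix $M=U^TQ(t)U$ is a contraction, and $\frac d{dt}\mathrm{tr}M=p-\mathrm{tr}(M^2)\ge0$. Equality holds only if $M$ is symmetric and orthogonal. As $\mathrm{tr}M$ is bounded, there are times $t_l\to\infty$ with $Q(t_l)\to Q_\infty$, where $U^TQ_\infty U$ is symmetric and orthogonal. Since $f(Q_\infty)\le L^2<\pi^2$, we have $x^TQ_\infty x>-1$ for all unit vectors $x$. Hence $U^TQ_\infty U=I$, that is, $Q_\infty=\hat\Psi$ with $\Psi\in SO(q)$.

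The set $\{\Phi\mid f(\hat\Psi\hat\Phi)\le L^2\}$ is a closed ball in $SO(q)$, homeomorphic to a Euclidean ball, and it contains $C$. For large $l$, it lies in $\mathcal N_{t_l}$, where $\mathcal N_t=\{F_t<\pi^2\}$. So $C$ is null-homologous in $\mathcal N_{t^*}$ for some finite $t^*$.

*Step 2: if $C$ bounds in $\mathcal N_t$, then it bounds in $\{F_t<c\}$ for every $c\in(L^2,\pi^2)$.* Choose $c<c'<c''<\pi^2$ such that a bounding chain lies in $\{F_t\le c'\}$. On $\{F_t\le c''\}$, approximate $F_t$ closely in the $C^2$-norm by a Morse function $\tilde F$. By Lemma 2 and Theorem 8, all critical points of $\tilde F$ have index at most one.

Take regular values $c_1$ and $c_2$ near the midpoints of $(L^2,c)$ and $(c',c'')$. Then $C\subset\{\tilde F\le c_1\}\subset\{F_t<c\}$, and $\{\tilde F\le c_2\}$ is a compact subset of $\{F_t<c''\}$ containing the chain. Up to homotopy, it arises from $\{\tilde F\le c_1\}$ by attaching cells of dimension at most one [Mi, §3]. The inclusion is therefore injective on first homology, which proves the claim.

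*Step 3: moving back.* Fix $c\in(L^2,\pi^2)$. By uniform continuity, there is $h>0$ such that $\{F_t<c\}\subset\mathcal N_{t'}$ for all $t,t'\in[0,t^*]$ with $|t-t'|\le h$. Finitely many applications of Step 2 show that $C$ bounds in $\mathcal N_0$. Hence it bounds in $\{F<c\}$ for every $c>L^2$.

For $c$ close to $L^2$, this set lies in a tubular neighborhood of $\mathcal C$. The neighborhood retracts onto $\mathcal C$, where $C$ does not bound. This contradiction proves finiteness.

For the last claim, let $\tilde U$ arise from $U$ by negating its first column $u_1$. Every rotation taking $U$ to $\tilde U$ has the eigenvalue $-1$, so the distance is at least $\pi$. It is attained by $X=\pi(vu_1^T-u_1v^T)$ for every unit vector $v$ in the span of $U^\perp$. ∎

## 5 Explicit construction of cut points with prescribed shortest geodesics

The plan is to force the minimizers of $F$ to be reflections $I-2uu^T$. On reflections, $F$ depends convexly on finitely many quadratic forms in $u$, and the equations of the given set can be written into these forms.

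### 5.1 Two preparations

**Theorem 10** (Schmüdgen [Sc]). *Let $g_1,\dots,g_l$ be real polynomials such that $\{g_1\ge0,\dots,g_l\ge0\}$ is compact. Every polynomial that is positive on this set has the form $\sum_{e\in\{0,1\}^l}\sigma_e\,g_1^{e_1}\cdots g_l^{e_l}$, where the $\sigma_e$ are sums of squares.*

We combine this with the classical Veronese reduction to quadrics.

**Lemma 11.** *Every non-empty compact real algebraic set is polynomially isomorphic to a set*
$$\mathcal V=\{\xi\in\mathbb R^m\mid |\xi|=1,\ h_1(\xi)=\dots=h_r(\xi)=0\} \tag{7}$$
*with polynomials $h_l$ of degree at most two.*

*Proof.* Write the set as $\{g=0\}$, and let $c>\max|x|^2$ on it. Theorem 10 for $g,-g$ provides polynomials $s_i$ with $c-|x|^2=\sum s_i(x)^2$ on the set. So $x\mapsto y=(x,s(x))/\sqrt c$ is a polynomial isomorphism onto an algebraic subset of a unit sphere.

Let this subset have equations of degree at most $D$, with $D\ge1$. Map $y$ to the unit vector $\xi=2^{-D/2}(1,y)^{\otimes D}$. Up to a common factor, its coordinates are the monomials of degree at most $D$, with repetitions. Linear equations fix the constant monomial, identify repeated monomials and express the equations in $y$. Quadratic equations express each monomial of degree at least two as a variable times a monomial of lower degree. Together they define the image, and the inverse map is linear. ∎

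For a unit vector $u\in\mathbb R^q$, write $\Phi_u=I-2uu^T$.

**Lemma 12.** *Let $W$ be symmetric positive definite of size $q\ge2$, and let the product $\rho$ of its two largest eigenvalues be less than one. Let $\Phi\in O(q)$ with $\det\Phi=-1$. Choose a unit vector $u$ with $\Phi u=-u$, and let $\Psi\in SO(q-1)$ be the restriction of $\Phi$ to $u^\perp$. Then*
$$\det\Big(\tfrac12(I+\Phi)+\tfrac12W(I-\Phi)\Big)\le u^TWu\,\Big(\rho+(1-\rho)\det\tfrac12(I+\Psi)\Big)\le u^TWu .$$
*The left side equals $u^TWu$ if and only if $\Phi=\Phi_u$.*

*Proof.* Split $W$ into blocks along $\mathbb Ru\oplus u^\perp$, and let $S=W_{22}-W_{21}W_{11}^{-1}W_{12}$. By block elimination, the left side is
$$u^TWu\cdot\det\Big(\tfrac12(I+\Psi)+\tfrac12S(I-\Psi)\Big).$$
We may assume $S=\mathrm{diag}(s_i)$. Since $0\prec S\preceq W_{22}$, eigenvalue interlacing gives $s_is_j\le\rho$ for $i\ne j$.

For the first inequality, it suffices by density to treat invertible $I+\Psi$. Then $C=(I-\Psi)(I+\Psi)^{-1}$ is skew-symmetric, and $(I+C)^{-1}=\frac12(I+\Psi)$. The last determinant is $\det(I+SC)/\det(I+C)$. Principal minors of $C$ of odd order vanish, and those of even order are non-negative. Hence
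$$\det(I+SC)=\sum_{|J|\text{ even}}\Big(\prod_{i\in J}s_i\Big)\det C_{JJ}\le1+\rho\big(\det(I+C)-1\big).$$
This is the first inequality.

If $\psi_j$ are the angles of $\Psi$, then $\det\frac12(I+\Psi)=\prod\cos^2(\psi_j/2)\le1$, with equality only for $\Psi=I$. In that case all three expressions coincide. ∎

### 5.2 The construction

Let $\mathcal V\neq\emptyset$ be as in (7), let $\varepsilon>0$ and put $N=r+2$. Assume that
$$q\ge m+1,\qquad p\ge p_0:=(2r+3)(m+1)+1. \tag{8}$$
Choose angles
$$\pi=\varphi_0>\varphi_1>\dots>\varphi_N>\varphi_{N+1}=0,\qquad\varphi_1\le\min\{\pi/3,\ \varepsilon/\sqrt n\}.$$

**Weights.** For $0<\delta\le\frac14$, let $\mu_0=\delta$ and $\mu_1=\dots=\mu_N=(1-\delta)/N$. Define
$$d(s)=\sum_{j=0}^N\mu_jw_{\varphi_j}(s),\qquad\eta_j=\int_0^\infty\Big(\frac{w_{\varphi_j}(s)}{d(s)}-1\Big)ds\quad(0\le j\le N+1).$$
The integrands are bounded and decay exponentially. The $\eta_j$ decrease strictly in $j$, and $\sum_{j=0}^N\mu_j\eta_j=0$. Hence $\eta_{N+1}<\eta_N<0$.

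As $\delta\to0$, the function $d$ decreases to $\frac1N\sum_{j=1}^Nw_{\varphi_j}<w_{\varphi_1}$. By monotone convergence, we can fix $\delta$ so that $\eta_1>0$.

Since $\eta_1>0>\eta_N$, there is $\nu\in\mathbb R^{N+1}$ with
$$\nu_0=0,\qquad\nu_1,\dots,\nu_N>0,\qquad\sum\nu_j=1,\qquad\sum\nu_j\eta_j=0 .$$
Choose $\tau\in[\frac12,1)$ so close to one that the vector $\nu'$ defined by
$$\mu=\tau\nu'+(1-\tau)\nu$$
has positive entries. Then $\sum\nu'_j=1$, $\sum\nu'_j\eta_j=0$ and $\nu'_0=\delta/\tau\le\frac12$.

The vectors $c\in\mathbb R^{N+1}$ with $c_0=0$, $\sum c_j=0$ and $\sum c_j\eta_j=0$ form a space of dimension $N-2=r$. Let $c^1,\dots,c^r$ be a basis.

**Quadratic forms.** Write $u=(u_0,u',u'')\in\mathbb R\times\mathbb R^m\times\mathbb R^{q-m-1}$ and $\bar u=(u_0,u')$. Let $e_0$ be the first unit vector, and put
$$u(\xi)=(\sqrt\tau,\ \sqrt{1-\tau}\,\xi,\ 0).$$
Homogenizing $h_l$ gives a symmetric matrix $L_l$ of size $m+1$ with $\bar u(\xi)^TL_l\,\bar u(\xi)=h_l(\xi)$. Set
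$$M_j=\begin{bmatrix}\nu'_j&0\\0&\nu_jI_m\end{bmatrix}+\sum_{l=1}^rc^l_jL_l,\qquad0\le j\le N .$$
Then $M_0=\nu_0'e_0e_0^T$. After scaling down the vectors $c^l$, the matrices $M_1,\dots,M_N$ are positive definite. We also regard the $M_j$ as $q\times q$ matrices by padding with zeros, and we let $M_{N+1}$ be the projection onto the $u''$-coordinates. By the choice of the weights,
$$\sum_{j=0}^{N+1}M_j=I_q,\qquad\sum_{j=0}^N\eta_jM_j=0. \tag{9}$$

**The two points.** On
$$\mathbb R^n=\mathbb R\oplus(\mathbb R^{m+1}\oplus\mathbb R^{m+1})^N\oplus\mathbb R^{q-m-1}\oplus\mathbb R^{p-p_0},$$
define
$$Q=(-1)\oplus\bigoplus_{j=1}^N\begin{bmatrix}\cos\varphi_j\,I&-\sin\varphi_j\,I\\\sin\varphi_j\,I&\cos\varphi_j\,I\end{bmatrix}\oplus I\oplus I$$
and
$$U^\perp u=\Big(\sqrt{\nu_0'}\,u_0,\ \big(M_j^{1/2}\bar u,\,0\big)_{j=1}^N,\ u'',\ 0\Big).$$
This is the usual Naimark dilation of the $M_j$. By (9), $U^\perp$ has orthonormal columns. Let $U\in St(n,p)$ span their orthogonal complement, and set $\tilde U=QU$. Then $\det Q=-1$ and
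$$W(s)=\sum_{j=0}^{N+1}w_{\varphi_j}(s)M_j .$$

**The minimizers are reflections.** From $\varphi_1\le\pi/3$ and $\nu_0'\le\frac12$, we get
$$0\prec W\preceq w_{\pi/3}I+\tfrac12(w_\pi-w_{\pi/3})e_0e_0^T .$$
With $\zeta=\tanh\frac s2\in(0,1)$, we have $w_\pi=1/\zeta$ and $w_{\pi/3}=4\zeta/(3+\zeta^2)$. So the product $\rho(s)$ of the two largest eigenvalues of $W(s)$ satisfies
$$\rho(s)\le\tfrac12(w_\pi+w_{\pi/3})\,w_{\pi/3}=1-\frac{(1-\zeta^2)(3-\zeta^2)}{(3+\zeta^2)^2}<1 .$$
Every $\Phi$ with $\det\Phi=-1$ has a unit eigenvector $u$ for the eigenvalue $-1$. By Lemmas 3 and 12, $F(\Phi)\ge F(\Phi_u)$, with equality only if $\Phi=\Phi_u$.

**The minimizing reflections.** For a unit vector $u$, put $y_u(s)=u^TW(s)u/d(s)$. By (9),
$$\int_0^\infty(y_u-1)\,ds=\sum_{j=0}^{N+1}\eta_j\,u^TM_ju=\eta_{N+1}|u''|^2 .$$
With $F_*=c_Q-2\int_0^\infty\log d\,ds$, Lemma 3 now reads
$$F(\Phi_u)=F_*+2\int_0^\infty(y_u-1-\log y_u)\,ds+2|\eta_{N+1}|\,|u''|^2. \tag{10}$$
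Hence $F(\Phi_u)\ge F_*$, with equality exactly when $u''=0$ and $y_u\equiv1$. By linear independence of the $w_{\varphi_j}$, this means
$$u''=0,\qquad u^TM_ju=\mu_j\quad(0\le j\le N). \tag{11}$$

The equation for $j=0$ says $u_0^2=\tau$. After replacing $u$ by $-u$ if necessary, we thus have $u=u(\xi)$ with $|\xi|=1$. For such $u$,
$$u^TM_ju=\mu_j+\sum_lc^l_j\,h_l(\xi).$$
The $c^l$ are linearly independent, so (11) holds exactly for $\xi\in\mathcal V$. As $\mathcal V$ is non-empty, $\min F=F_*$. The minimizers are the pairwise distinct reflections $\Phi_{u(\xi)}$, $\xi\in\mathcal V$.

**The geodesics.** For $\xi\in\mathcal V$, let $R(\xi)=Q\hat\Phi_{u(\xi)}$. Equation (2) gives
$$\det(I+zR(\xi))=\det(I+zQ)\,d(s),$$
so the spectrum of $R(\xi)$ does not depend on $\xi$. At $z=1$, the simple zero of $\det(I+zQ)$ cancels the simple pole of $d$, which comes from $\delta w_\pi=\delta\frac{1+z}{1-z}$. Hence $-1$ is not an eigenvalue. By Lemma 1,
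$$\xi\mapsto X(\xi)=\log R(\xi)$$
is a bijection from $\mathcal V$ onto $\mathrm{Min}(U,\tilde U)$.

On normal matrices with a fixed spectrum, the logarithm and the exponential agree with fixed interpolation polynomials. So $X(\xi)$ is polynomial in $\xi$. Conversely, $\Phi_{u(\xi)}=(U^\perp)^TQ^Te^{X(\xi)}U^\perp$ is polynomial in $X(\xi)$, and $\xi$ can be read off from its first column $e_0-2\sqrt\tau\,u(\xi)$.

**The distance.** Let $x\in\mathbb R^n$ be orthogonal to the first coordinate axis and to $U^\perp u(\xi)$. Then
$$x^TR(\xi)x=x^TQx\ge\cos\varphi_1\,|x|^2 .$$
The symmetric part of $R(\xi)$ therefore has at most two eigenvalues below $\cos\varphi_1$. So at most one rotation angle of $R(\xi)$ exceeds $\varphi_1$, and $F_*\le\pi^2+n\varphi_1^2\le\pi^2+\varepsilon^2$.

Since $St(n,p)$ is homogeneous, the point $U$ can be moved to any position. Together with Lemma 11, this establishes the following theorem.

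**Theorem 13.** *Let $\mathcal V$ be a non-empty compact real algebraic set. For all sufficiently large $p$ and $n-p$, all $U\in St(n,p)$ and all $\varepsilon>0$, there is $\tilde U\in St(n,p)$ with*
$$\mathrm{dist}(U,\tilde U)<\pi+\varepsilon$$
*such that $\mathrm{Min}(U,\tilde U)$ is polynomially isomorphic to $\mathcal V$. If $\mathcal V$ is given as in (7), then $n-p\ge m+1$ and $p\ge(2r+3)(m+1)+1$ suffice.*

**Corollary 14.** *Up to polynomial isomorphism, the sets $\mathrm{Min}(U,\tilde U)$, taken over all $n>p\ge1$, are exactly the non-empty compact real algebraic sets. For each infinite one, the infimum of the distances at which it occurs is $\pi$. Every non-empty closed smooth manifold is diffeomorphic to some $\mathrm{Min}(U,\tilde U)$.*

*Proof.* Combine Theorems 6, 9 and 13. For the last claim, the Nash–Tognoli theorem [T] states that every closed smooth manifold is diffeomorphic to a non-singular real algebraic set. ∎

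For example, Viviani's curve $\{|\xi|=1,\ \xi_1^2+\xi_2^2=\xi_1\}\subset\mathbb R^3$ has $m=3$ and $r=1$. So $St(25,21)$ contains a cut point whose shortest geodesics form a figure eight.

### 5.3 The Jacobi fields

The construction also reproduces the linearization of the equations (7).

**Proposition 15.** *In the setting of Section 5.2, let $\xi\in\mathcal V$. The Jacobi fields along $e^{tX(\xi)}U$ that vanish at $t=0$ and $t=1$ form a space of dimension*
$$m-\mathrm{rank}\big(\xi,\nabla h_1(\xi),\dots,\nabla h_r(\xi)\big).$$

*Proof.* By Lemma 2, we need the nullity of the Hessian of $F$ at $\Phi_{u(\xi)}$. Near this point, the eigenvalue $-1$ of $\Phi$ is simple, so its unit eigenvector $u$ near $u(\xi)$ depends smoothly on $\Phi$. Write
$$F(\Phi)-F_*=\big(F(\Phi)-F(\Phi_u)\big)+\big(F(\Phi_u)-F_*\big).$$
Both summands are smooth and non-negative, and both vanish at $\Phi_{u(\xi)}$. The kernel of the Hessian is therefore the intersection of their two kernels.

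The first summand vanishes on reflections. By Lemma 12 and $-\log x\ge1-x$, it is at least
$$2\Big(1-\det\tfrac12(I+\Psi)\Big)\int_0^\infty(1-\rho(s))\,ds\ge c\,\|\Phi-\Phi_u\|^2$$
for some $c>0$. So its kernel is the tangent space to the reflections.

Along a curve of unit vectors through $u(\xi)$, the second derivative of (10) is $2\int_0^\infty\dot y_u^2\,ds+4|\eta_{N+1}|\,|\dot u''|^2$. It vanishes exactly when $\dot u''=0$ and all $u^TM_ju$ are stationary. As in the discussion of (11), this means $\dot u=(0,\sqrt{1-\tau}\,\dot\xi,0)$ with $\xi^T\dot\xi=0$ and $\nabla h_l(\xi)^T\dot\xi=0$ for all $l$. ∎

Taking $m=2$ and $h_1=\xi_1^2-\xi_1$ gives a cut point on $St(19,16)$ with exactly three shortest geodesics. It is conjugate along the one belonging to $\xi=(1,0)$, and not conjugate along those belonging to $\xi=(0,\pm1)$.

## 6 Summary

We have determined which sets of shortest geodesics occur on the Stiefel manifolds $St(n,p)$, $p<n$, under the canonical metric. A family of geodesics with fixed endpoints cannot change its spectrum along an analytic curve, and this makes every such set real algebraic. When the dimensions are allowed to grow, being non-empty and compact are the only further restrictions, up to polynomial isomorphism.

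The distance $\pi$ separates two regimes. Below it, a geodesic has at most one conjugate point, this point is simple, and two points are joined by finitely many shortest geodesics. The cut point of [SZ] lies in this range. Below $\pi+\varepsilon$, every admissible set already occurs in sufficiently high dimensions.

We do not claim that the dimensions in (8) are optimal, and Theorem 9 gives no bound on the number of shortest geodesics. It remains open whether points closer than $\pi$ can be joined by more than two.

## References

[A] J. Ax, On Schanuel's conjectures, *Ann. of Math.* 93 (1971), 252–268.

[AM] P.-A. Absil, S. Mataigne, The ultimate upper bound on the injectivity radius of the Stiefel manifold, *SIAM J. Matrix Anal. Appl.* 46 (2025), 1145–1167.

[BM] E. Bierstone, P. D. Milman, Semianalytic and subanalytic sets, *Publ. Math. IHÉS* 67 (1988), 5–42.

[BS] R. Bott, H. Samelson, Applications of the theory of Morse to symmetric spaces, *Amer. J. Math.* 80 (1958), 964–1029.

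[EAS] A. Edelman, T. A. Arias, S. T. Smith, The geometry of algorithms with orthogonality constraints, *SIAM J. Matrix Anal. Appl.* 20 (1998), 303–353.

[GS] H. Gluck, D. Singer, Scattering of geodesic fields, I, *Ann. of Math.* 108 (1978), 347–372.

[Ka] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer, 1976.

[Kl] W. Klingenberg, *Riemannian Geometry*, 2nd ed., de Gruyter, 1995.

[MAM] S. Mataigne, P.-A. Absil, N. Miolane, Bounds on the geodesic distances on the Stiefel manifold for a family of Riemannian metrics, *Linear Algebra Appl.* 730 (2026), 1–34.

[Mi] J. Milnor, *Morse Theory*, Princeton University Press, 1963.

[Mn] N. E. Mnëv, The universality theorems on the classification problem of configuration varieties and convex polytopes varieties, *Lecture Notes in Math.* 1346, Springer, 1988, 527–543.

[NS] R. W. Neel, L. Sacchelli, Uniform, localized asymptotics for sub-Riemannian heat kernels and diffusions, arXiv:2012.12888.

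[O] B. O'Neill, Submersions and geodesics, *Duke Math. J.* 34 (1967), 363–373.

[R] Q. Rentmeesters, *Algorithms for Data Fitting on Some Common Homogeneous Spaces*, PhD thesis, Université catholique de Louvain, 2013.

[Sa] T. Sakai, Cut loci of Berger's spheres, *Hokkaido Math. J.* 10 (1981), 143–155.

[Sc] K. Schmüdgen, The K-moment problem for compact semi-algebraic sets, *Math. Ann.* 289 (1991), 203–206.

[Si] B. Simon, *Orthogonal Polynomials on the Unit Circle, Part 1*, American Mathematical Society, 2005.

[SMAZ] J. Stoye, S. Mataigne, P.-A. Absil, R. Zimmermann, Shortest geodesic loops, sectional curvature, and injectivity radius of the Stiefel manifold, *BIT Numer. Math.* 66 (2026), arXiv:2511.01563.

[SZ] J. Stoye, R. Zimmermann, On the injectivity radius of the Stiefel manifold: Numerical investigations and an explicit construction of a cut point at short distance, arXiv:2403.03782.

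[T] A. Tognoli, Su una congettura di Nash, *Ann. Scuola Norm. Sup. Pisa* 27 (1973), 167–185.

[V] R. Vakil, Murphy's law in algebraic geometry: badly-behaved deformation spaces, *Invent. Math.* 164 (2006), 569–590.

[WL] R. T. Wang, L.-H. Lim, No closed-form formula for Stiefel geodesics, arXiv:2610.37568.

[Z] R. Zimmermann, A matrix-algebraic algorithm for the Riemannian logarithm on the Stiefel manifold under the canonical metric, *SIAM J. Matrix Anal. Appl.* 38 (2017), 322–342.
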